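# Cheeger Inequalities and Sweep-Cut Guarantees for $L^\gamma$-PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L^\gamma$-PageRank looks for sets of small generalized Cheeger ratio in the signed graph defined by a power $L^\gamma$ of the Laplacian. For $\gamma>1$ its scores can be negative, and the classical analysis of the sweep-cut does not apply. We determine the worst-case quality of the returned cut, up to a logarithmic factor, for every $\gamma\ge1$. If the target has generalized Cheeger ratio $h$ and the degrees of the graph vary by a factor $\kappa$, the answer is $\min\{1,\kappa^{(\gamma-1)/2}h^{1/(2\gamma)}\}$. The lower bound holds for every position of a single labeled point and every diffusion rate. We also prove a Cheeger inequality for $L^\gamma$-graphs that is sharp up to constants, and show that no degree-free one exists for $\gamma>1$. Lastly, we prove a sweep-cut guarantee, free of $\kappa$, for PageRank with an iterated random walk Laplacian.

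## 1 Introduction

### 1.1 Context

In graph-based semi-supervised learning, a class is often retrieved by diffusing a few labels, sorting the nodes by score, and cutting the sorted list at its best position. For PageRank, this sweep-cut is justified by a theorem of Andersen, Chung and Lang [1, 2]: a typical label in a set of conductance $h$ leads to a set of conductance about $\sqrt h$.

Bautista, Abry and Gonçalves [3] replaced the Laplacian $L$ by $L^\gamma$, generalized the Cheeger ratio accordingly, and observed better classification on several datasets. They tune $\gamma$ by making the generalized ratio of the target small. We ask what a small ratio guarantees about the cut that their method returns.

### 1.2 Related works

Two results of [3] bear on this question. Lemma 6 there bounds the expected sum of the scores outside the target, but this sum has terms of both signs. Lemma 7 relates a cut to a drop in the sorted scores, but does not ensure that a large drop occurs.

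The analyses of PageRank in [1, 2], and their refinements [4, 5], use that the scores form a probability distribution and that the edge weights are non-negative. Cheeger's inequality [6] and its version for pairs of graphs [7] also require non-negative weights. Cheeger inequalities for signed graphs [8] build the degrees from absolute values of the weights, so they concern a different operator and a different ratio. To our knowledge, neither a Cheeger inequality nor a sweep-cut guarantee was available for $\gamma>1$. As pointed out in [3], a sweep-cut guarantee was also missing for the iterated Laplacian method of Zhou and Belkin [9].

We borrow two tools from semigroup theory: the moment inequality for fractional powers [10] and the Stroock–Varopoulos inequality [11]. Our lower bound joins two copies of a long graph by weak edges. This idea goes back to Guattery and Miller [12], and related constructions appear in [4, 13].

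### 1.3 Goals, contributions and outline

Our contributions are:

1. a Cheeger inequality for $L^\gamma$-graphs (Theorem 1);
2. a sweep-cut guarantee for $L^\gamma$-PageRank (Theorem 2 and Corollary 1);
3. a sweep-cut guarantee for the iterated Laplacian method (Theorem 3);
4. graphs on which the first result is tight up to a constant, and the second up to its logarithmic factor (Theorem 4).

Section 2 fixes notation and recalls known results. Section 3 states the guarantees. Section 4 presents the extremal graphs, and shows that the scores can carry unbounded negative mass. Proofs are gathered in the Appendix.

## 2 State of the art

### 2.1 Preliminaries

Let $G$ be a connected, weighted, undirected graph without self-loops, on a set $\mathcal V$ of $N\ge2$ nodes. Its adjacency matrix is $W$, its degrees are $d_u$, and its Laplacian is $L=D-W$. The *degree ratio* is $\kappa=d_{\max}/d_{\min}$.

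Throughout, $\gamma\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend **only on $\gamma$**. We write $x(S)=\sum_{u\in S}x_u$. For positive weights $\omega$, we write $\|x\|_{p,\omega}^p=\sum_u\omega_u|x_u|^p$, omitting $\omega$ when all weights equal one.

Following [3], the generalized degrees are $m_u=[L^\gamma]_{uu}$. We set $D_\gamma=\operatorname{diag}(m)$ and $vol_\gamma(S)=m(S)$. Jensen's inequality and $\|L\|\le2d_{\max}$ give
$$d_u^\gamma\le m_u\le(2d_{\max})^\gamma.\tag{1}$$

**Definition 1** [3]. The generalized Cheeger ratio of a non-empty set $S\subsetneq\mathcal V$ is
$$h_S^{(\gamma)}=\frac{cut_\gamma(S)}{\min\{vol_\gamma(S),vol_\gamma(S^c)\}},\qquad cut_\gamma(S)=\mathbf 1_S^TL^\gamma\mathbf 1_S .$$

We denote its minimum over $S$ by $h_G^{(\gamma)}$. For $\gamma=1$, the ratio is the usual conductance.

The moment inequality reads as follows in our setting.

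**Lemma 1** [10]. *Let $(A,\omega)$ be $(L,\mathbf 1)$ or $(D^{-1}L,d)$. For every $p\ge1$ and every vector $z$,*
$$\|Az\|_{p,\omega}\lesssim\|z\|_{p,\omega}^{1-1/\gamma}\,\|A^\gamma z\|_{p,\omega}^{1/\gamma}.$$

Appendix A.1 recalls the proof, which shows that the constant depends on neither $p$ nor the graph.

### 2.2 $L^\gamma$-PageRank and the sweep-cut

**Definition 2.** Sort the nodes by decreasing value of a vector $x$. The *sweep sets* of $x$ are the $N-1$ non-empty proper initial segments of this list. We denote by $\tau_\gamma(x)$ the smallest generalized Cheeger ratio among them.

All our results hold however ties are broken. We always have $\tau_\gamma(x)\le1$. Indeed, the first or the last node of the list carries at most half of the generalized volume, and cutting it off gives ratio one.

**Definition 3** [3]. Given a set $Y$ of labeled points and $\mu>0$, the $L^\gamma$-PageRank vector is $f=\mu(L^\gamma D_\gamma^{-1}+\mu I)^{-1}y$, where $y=\mathbf 1_Y$. The method returns the best sweep set of $q=D_\gamma^{-1}f$.

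Thus
$$L^\gamma q=\mu(y-f),\qquad f(\mathcal V)=|Y|.\tag{2}$$

Take $\gamma=1$, an unweighted graph, and a set $S$ with at most half of the volume. With one label drawn from $S$ proportionally to degree and $\mu$ a suitable multiple of $h_S^{(1)}$, the classical guarantee [1, 2] is that $\tau_1(q)^2\lesssim h_S^{(1)}\log(2\,vol_1(S))$ with constant probability. Powers below one produce graphs with non-negative weights [3], to which the classical theory applies, so we leave them aside.

## 3 Guarantees on the $L^\gamma$-graphs

### 3.1 A Cheeger inequality

We say that $g$ has *median zero* if $\{g>0\}$ and $\{g<0\}$ each carry at most half of the generalized volume. Any vector can be shifted by a constant to have median zero. Our first result controls cuts of the signed graph by the energy of a signal on the original graph.

**Lemma 2.** *If $g$ has median zero, then*
$$\tau_\gamma(g)^2\;g^TD_\gamma g\;\lesssim\;d_{\max}^{\gamma-1}\;g^TLg .$$

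See Appendix A.2 for the proof.

The direct comparison $cut_\gamma\le(2d_{\max})^{\gamma-1}cut_1$ would lose a further factor $\kappa^{\gamma-1}$. The proof avoids this loss by charging each walk that contributes to a cut to its node of largest degree.

**Theorem 1.** *Let $\lambda_\gamma$ be the smallest non-zero eigenvalue of $D_\gamma^{-1}L^\gamma$, with eigenvector $x$. Then*
$$\frac{\lambda_\gamma}{2}\le h_G^{(\gamma)}\le\tau_\gamma(x)\lesssim\kappa^{(\gamma-1)/2}\,\lambda_\gamma^{1/(2\gamma)}.$$

See Appendix A.3 for the proof.

For $\gamma=1$ this is Cheeger's inequality. For $\gamma>1$ it gives a guarantee for spectral clustering on $L^\gamma$-graphs, an extension suggested in the conclusion of [3].

### 3.2 The sweep-cut of $L^\gamma$-PageRank

Fix a target $S$ with $vol_\gamma(S)\le vol_\gamma(\mathcal V)/2$. A *sample of $\ell$ labels* is a random $\ell$-element set $Y\subseteq S$ with $\Pr(u\in Y)=\ell m_u/vol_\gamma(S)$ for all $u\in S$. For $\ell=1$, this is the sampling of [3, Lemma 6].

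Since $f(S^c)$ may be negative, Markov's inequality cannot be applied to the bound on its mean given there. We use a second moment instead.

**Lemma 3.** *For a sample of $\ell$ labels,*
$$\Pr\Big(f(S)<\tfrac34\ell\Big)\le\min\Big\{\frac{4h_S^{(\gamma)}}{\mu},\ \frac{32(2\kappa)^{\gamma-1}h_S^{(1)}}{\mu^{1/\gamma}}\Big\}.$$

See Appendix A.4 for the proof.

Our main result says that this concentration of signed mass already forces a good sweep set. No drop in the scores has to be assumed.

**Theorem 2.** *Let $\mu>0$, and let $Y\subseteq S$ be any set of $\ell\ge1$ labels for which $f(S)\ge\frac34\ell$. Then*
$$\tau_\gamma(q)^2\lesssim\kappa^{\gamma-1}\,\mu^{1/\gamma}\,\log\frac{2\kappa|S|}{\ell}.$$

See Appendix A.5 for the proof. Choosing $\mu$ so that one of the bounds of Lemma 3 equals $1/2$ gives the following.

**Corollary 1.** *For a sample of $\ell$ labels and $\mu=8h_S^{(\gamma)}$, with probability at least $1/2$,*
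$$\tau_\gamma(q)\lesssim\kappa^{(\gamma-1)/2}\,\big(h_S^{(\gamma)}\big)^{1/(2\gamma)}\sqrt{\log(2\kappa|S|/\ell)}.\tag{3}$$
*For $\mu=\big(64(2\kappa)^{\gamma-1}h_S^{(1)}\big)^\gamma$, with probability at least $1/2$,*
$$\tau_\gamma(q)\lesssim\kappa^{\gamma-1}\sqrt{h_S^{(1)}\log(2\kappa|S|/\ell)}.\tag{4}$$

**Discussion.** Neither bound depends on the size of the graph. When $\kappa$ is bounded, (4) shows that every power $\gamma$ keeps a guarantee of the classical form. If moreover a constant fraction of $S$ is labeled, the logarithm disappears.

### 3.3 The iterated random walk Laplacian

The same argument applies to the method of [9], in the form given in [3, Remark 2], and also to its non-integer powers. Here the cut is measured by ordinary conductance.

**Theorem 3.** *Let $vol_1(S)\le vol_1(\mathcal V)/2$, and draw $u\in S$ with probability $d_u/vol_1(S)$. Let $\mu=(32h_S^{(1)})^\gamma$ and $\tilde f=\mu\big([LD^{-1}]^\gamma+\mu I\big)^{-1}\delta_u$. With probability at least $1/2$,*
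$$\tau_1(D^{-1}\tilde f)\lesssim\sqrt{h_S^{(1)}\log\big(2\,vol_1(S)/d_u\big)}.$$

See Appendix A.6 for the proof.

This method therefore matches the conductance guarantee of PageRank on all weighted graphs, up to a constant depending on $\gamma$.

## 4 The guarantees on extremal graphs

### 4.1 Necklaces

**Setup and goals.** We show that the powers of $\kappa$, $\lambda_\gamma$ and $h_S^{(\gamma)}$ in Theorem 1 and in (3) cannot be improved. Take an integer $B\ge4$ and an even integer $n\ge4$, and set
$$K=B^{1/\gamma},\qquad w=K/B=K^{1-\gamma},\qquad\epsilon=2w\sin^2(\pi/n).$$
Note that $\epsilon\le w\le1$.

The *necklace* $H$ has $n$ cliques, placed at the integer positions of the circle $\mathbb R/n\mathbb Z$. Each clique has $B$ nodes and edges of weight $1/B$. Midway between two consecutive cliques lies a *hub*, joined to all of their nodes by edges of weight $w$.

The *double necklace* consists of two copies $S$ and $S^c$ of $H$. Each hub is joined to its twin with weight $\epsilon/2$. Each clique node is joined to all nodes of the twin clique with weight $\epsilon/(2B)$.

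In both graphs, clique nodes have degree $\asymp1$ and hubs have degree $\asymp K$. Hence
$$\kappa\asymp K,\qquad\kappa^{(\gamma-1)/2}\epsilon^{1/2}\asymp1/n.\tag{5}$$

**Theorem 4.**

*(i) The necklace satisfies $\lambda_\gamma\lesssim\epsilon^\gamma$ and $h_H^{(\gamma)}\gtrsim1/n$.*

*(ii) In the double necklace, $h_S^{(\gamma)}\asymp\epsilon^\gamma$ and $h_S^{(1)}\asymp\epsilon$. For every single labeled point and every $\mu>0$, neither $S$ nor $S^c$ is a sweep set of $q$, and $\tau_\gamma(q)\gtrsim1/n$.*

See Appendix A.7 for the proof.

**Results and discussion.** By (5), part (i) matches Theorem 1, and part (ii) matches (3) up to the logarithm. Since $B$ and $n$ are independent, this holds up to constants for every degree ratio and every value of the bound below one.

Now fix $\gamma>1$ and $n=4$, and let $B\to\infty$. On the necklace, $\lambda_\gamma\to0$ while every set has ratio $\gtrsim1$. So no function of $\lambda_\gamma$ alone that tends to zero with $\lambda_\gamma$ can bound $h_G^{(\gamma)}$. On the double necklace, the target has ratio $\asymp N^{1-\gamma}$, yet the returned set has ratio $\gtrsim1$ however $\mu$ is tuned. This contrasts with Theorem 3, where normalizing the Laplacian before taking its power removes the factor $\kappa$.

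For small $\epsilon$, the target also has $h_S^{(\gamma)}\ll h_S^{(1)}$ without ever being a sweep set. This does not contradict the experiments of [3]. It shows that the worst case is governed by $\kappa^{\gamma-1}(h_S^{(\gamma)})^{1/\gamma}$, so a decrease of $h_S^{(\gamma)}$ with $\gamma$ does not by itself improve the guarantee.

### 4.2 Hypercubes

**Setup and goals.** One might hope to adapt the classical proofs by showing that $\|f\|_1$ stays bounded. On vertex-transitive graphs, this property has a threshold at $\gamma=2$.

**Proposition 1.**

*(i) If $\gamma<2$ and the graph is vertex-transitive, then $\|f\|_1\lesssim\|y\|_1$ for all $\mu>0$.*

*(ii) Let $\gamma>2$ and $0<\mu<(2\cos(\pi/\gamma))^\gamma$. On the hypercube $\{0,1\}^k$ with one labeled point, $\|f\|_1\to\infty$ as $k\to\infty$.*

See Appendix A.8 for the proof.

**Results and discussion.** For $\gamma>2$, the conservation of mass in (2) can result from the cancellation of arbitrarily large positive and negative parts. For this reason, the proof of Theorem 2 uses no absolute upper bound on the scores. It only compares $L^\gamma q$ with $q$, in an $\ell^p$ norm with $p$ slightly above one.

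## 5 Conclusion

We proved that the sweep-cut of $L^\gamma$-PageRank has a Cheeger-type guarantee for every $\gamma\ge1$, despite the signed edges and signed scores. The square root of the classical theory becomes a root of order $2\gamma$, and uneven degrees cost a factor $\kappa^{(\gamma-1)/2}$. Both losses are unavoidable. We have not determined whether the logarithm in (3) is necessary. Our bounds also concern the ratio of the returned set, and not its overlap with the target. Controlling the overlap would require assumptions on the internal connectivity of the target, as in [4].

## Appendix A: Proofs

Rescaling all weights leaves $f$, $h^{(\gamma)}$, $\lambda_\gamma$ and $\tau_\gamma$ unchanged, and multiplies both sides of Lemma 2 by the same factor. In A.2–A.6 we therefore assume $d_{\min}=1$. Then $d_{\max}=\kappa$, and (1) gives $1\le d_u\le m_u\le M:=(2\kappa)^\gamma$.

### A.1 Proof of Lemma 1

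Assume $\gamma>1$. For $s,t>0$, the matrices $e^{-tA}$ and $P_s=s(s+A)^{-1}$ are stochastic and reversible with respect to $\omega$. Hence they are contractions for $\|\cdot\|=\|\cdot\|_{p,\omega}$.

Put $R_s=A^\gamma(s+A)^{-\gamma}=(I-P_s)^\gamma$. The binomial series gives $\|R_sz\|\le C\|z\|$, with $C=\sum_j|\binom\gamma j|<\infty$. The formula $(s+A)^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty t^{\gamma-1}e^{-st}e^{-tA}dt$ gives $\|R_sz\|\le s^{-\gamma}\|A^\gamma z\|$.

Finally, $A=(\gamma-1)\int_0^\infty R_s\,ds$, as one checks on each eigenvalue. Therefore
$$\|Az\|\le(\gamma-1)\int_0^\infty\min\{C\|z\|,s^{-\gamma}\|A^\gamma z\|\}\,ds=\gamma\,(C\|z\|)^{1-1/\gamma}\|A^\gamma z\|^{1/\gamma}.\qquad\square$$

### A.2 Proof of Lemma 2

For $x\ge0$, put $T_t=\{u:x_u^2>t\}$, $X=\|x\|_{2,m}$ and $E=\kappa^{\gamma-1}x^TLx$. We first show that
$$\int_0^\infty cut_\gamma(T_t)\,dt\lesssim X\sqrt E+E.\tag{6}$$

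*Case $\gamma\le2$.* Write $L=\nabla^T\nabla$, where $\nabla$ is the edge–node incidence matrix with entries $\pm\sqrt{W_{uv}}$. Then $L^\gamma=\nabla^T(\nabla\nabla^T)^{\gamma-1}\nabla$. For a vector $\xi$ on the edges, Cauchy–Schwarz at each node gives
$$\|\nabla^T\xi\|_2^2\le\sum_ud_u\sum_{e\ni u}\xi_e^2 .$$
Thus $\nabla\nabla^T\preceq\operatorname{diag}(d_u+d_v)$. Since $t\mapsto t^{\gamma-1}$ is operator monotone [14],
$$cut_\gamma(T)\le\sum_{u\in T,\,v\notin T}W_{uv}(d_u+d_v)^{\gamma-1}.$$

Name the ends of each edge so that $d_u\ge d_v$, and use $|x_u^2-x_v^2|\le2x_u|x_u-x_v|+(x_u-x_v)^2$. The integral in (6) is then at most
$$2^{\gamma-1}\sum_{\text{edges }uv}W_{uv}d_u^{\gamma-1}\big(2x_u|x_u-x_v|+(x_u-x_v)^2\big)\le2^{\gamma-1}\Big(2\Big(\sum_ud_u^\gamma x_u^2\Big)^{1/2}\sqrt E+E\Big).$$
By (1), this proves (6).

*Case $\gamma>2$.* Let $k=\lfloor\gamma\rfloor$, so that $k\le\gamma\le2k-1$. For a sequence of nodes $\sigma=(u_0,\dots,u_k)$, put
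$$a_\sigma=\prod_{i=1}^k|L_{u_{i-1}u_i}|,\qquad V_\sigma=\sum_{i=1}^k|x_{u_i}-x_{u_{i-1}}|.$$
Choose a node of largest degree in $\sigma$. Denote its degree by $d_\sigma$ and its value by $x_\sigma$. Then $|x_{u_0}^2-x_{u_k}^2|\le2x_\sigma V_\sigma+V_\sigma^2$. Expanding $cut_k(T)=-\mathbf 1_T^TL^k\mathbf 1_{T^c}$ gives
$$\int_0^\infty cut_k(T_t)\,dt\le\sum_\sigma a_\sigma(2x_\sigma V_\sigma+V_\sigma^2).\tag{7}$$

We claim that
$$\sum_\sigma a_\sigma(2d_\sigma)^{k-1}x_\sigma^2\le(k+1)\sum_v(2d_v)^{2k-1}x_v^2,\qquad\sum_\sigma\frac{a_\sigma V_\sigma^2}{(2d_\sigma)^{k-1}}\le2k^2\,x^TLx.\tag{8}$$
Both bounds use $\sum_v|L_{uv}|=2d_u$.

For the first, fix the chosen node $v$ and its position, and sum over the other nodes, starting from the two ends of the sequence. All of them have degree at most $d_v$, so each of the $k$ steps contributes a factor at most $2d_v$.

For the second, use $V_\sigma^2\le k\sum_i(x_{u_i}-x_{u_{i-1}})^2$, and fix $i$, $u_{i-1}$ and $u_i$. In each of the other $k-1$ steps, bound $|L_{uv}|/(2d_\sigma)$ by $|L_{uv}|/(2d_u)$, where $u$ is the end nearer to step $i$. These factors sum to one over $v$. What remains is $\sum_{u,v}|L_{uv}|(x_u-x_v)^2=2x^TLx$ for each $i$.

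By (1), $\sum_vd_v^{2k-1}x_v^2\le\kappa^{2k-1-\gamma}X^2$. So (8) and Cauchy–Schwarz bound (7) by a constant times
$$\kappa^{(2k-1-\gamma)/2}X\sqrt{x^TLx}+\kappa^{k-1}x^TLx .$$
Since $cut_\gamma\le(2\kappa)^{\gamma-k}cut_k$, this proves (6).

*Conclusion.* Let $x$ be the positive part $g_+$ or the negative part $g_-$ of $g$, and let $\tau=\tau_\gamma(g)$. Each non-empty $T_t$ is a sweep set or the complement of one, and carries at most half of the generalized volume. Hence
$$\tau X^2=\tau\int_0^\infty vol_\gamma(T_t)\,dt\lesssim X\sqrt E+E .$$
If $E\le X^2$, this gives $\tau^2X^2\lesssim E$. If $E>X^2$, the same bound follows from $\tau\le1$. Add the bounds for $g_+$ and $g_-$, and use $g_+^TLg_++g_-^TLg_-\le g^TLg$. $\square$

### A.3 Proof of Theorem 1

For a set $S$, let
$$\psi_S=\mathbf 1_S-\frac{vol_\gamma(S)}{vol_\gamma(\mathcal V)}\mathbf 1.\tag{9}$$
Then $m^T\psi_S=0$, $\psi_S^TL^\gamma\psi_S=cut_\gamma(S)$ and $\|\psi_S\|_{2,m}^2=vol_\gamma(S)vol_\gamma(S^c)/vol_\gamma(\mathcal V)$. The variational principle gives $\lambda_\gamma\le2h_S^{(\gamma)}$.

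For the upper bound, let $g=x-c\mathbf 1$ have median zero. Since $m^Tx=0$, we have $g^TL^\gamma g=\lambda_\gamma\|x\|_{2,m}^2\le\lambda_\gamma\|g\|_{2,m}^2$. Hölder's inequality in the eigenbasis of $L$, together with $m_u\ge1$, gives
$$g^TLg\le(g^TL^\gamma g)^{1/\gamma}(g^Tg)^{1-1/\gamma}\le\lambda_\gamma^{1/\gamma}\|g\|_{2,m}^2 .$$
Now apply Lemma 2. $\square$

### A.4 Proof of Lemma 3

Let $b=\mu(L^\gamma+\mu D_\gamma)^{-1}D_\gamma\mathbf 1_S$. Since $f=\mu D_\gamma(L^\gamma+\mu D_\gamma)^{-1}y$, we have $f(S)=b(Y)$. By convexity,
$$\mathbb E\Big(1-\frac{f(S)}\ell\Big)^2\le\mathbb E\,\frac1\ell\sum_{u\in Y}(1-b_u)^2\le\frac{\|\mathbf 1_S-b\|_{2,m}^2}{vol_\gamma(S)}.$$
The probability in the lemma is at most 16 times the right-hand side. We bound its numerator in two ways.

First, $A=D_\gamma^{-1}L^\gamma$ is self-adjoint and positive semi-definite for the weights $m$, and $\mathbf 1_S-b=A(A+\mu)^{-1}\mathbf 1_S$. As $t^2/(t+\mu)^2\le t/(4\mu)$ for $t\ge0$, we get $\|\mathbf 1_S-b\|_{2,m}^2\le cut_\gamma(S)/(4\mu)$.

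Second, $b$ minimizes $x^TL^\gamma x+\mu\|\mathbf 1_S-x\|_{2,m}^2$. Take for $x$ the projection of $\mathbf 1_S$ on the eigenspaces of $L$ with eigenvalue at most $\nu=(\mu M)^{1/\gamma}$. This yields
$$\mu\|\mathbf 1_S-b\|_{2,m}^2\le\Big(\nu^{\gamma-1}+\frac{\mu M}\nu\Big)cut_1(S)=2(2\kappa)^{\gamma-1}\mu^{1-1/\gamma}cut_1(S).$$
It remains to use $cut_1(S)\le h_S^{(1)}vol_1(S)\le h_S^{(1)}vol_\gamma(S)$. $\square$

### A.5 Proof of Theorem 2

Put $R=M|S|/\ell$, $r=2+\log R$ and $p=r/(r-1)\in(1,2]$. Let $z=q-c\mathbf 1$ have median zero, and let $Z=\|z\|_{p,m}$.

*Step 1: $q$ is far from constant.* The vector $\psi_S$ of (9) satisfies $|\psi_S|\le1$. As $r\ge2$, we have $\|\psi_S\|_{r,m}^r\le\|\psi_S\|_{2,m}^2\le vol_\gamma(S)$. Also, $z^TD_\gamma\psi_S=f^T\psi_S\ge\frac34\ell-\frac12\ell$. Hölder's inequality gives
$$\ell\le4Z\,vol_\gamma(S)^{1/r}.\tag{10}$$
In particular, $Z>0$. From $c\,vol_\gamma(\mathcal V)=\ell-m^Tz$ and (10), we obtain $|c|\,vol_\gamma(\mathcal V)\le5Z\,vol_\gamma(\mathcal V)^{1/r}$. This says that $\|c\mathbf 1\|_{p,m}\le5Z$, and so
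$$\|q\|_{p,m}\le6Z.\tag{11}$$

*Step 2: $Lz$ is small.* By (10) and (11),
$$\|y\|_p=\ell^{1-1/r}\le4Z\big(vol_\gamma(S)/\ell\big)^{1/r},\qquad\|f\|_p\le M^{1/r}\|q\|_{p,m}\le6M^{1/r}Z .$$
Both $vol_\gamma(S)/\ell$ and $M$ are at most $R$, and $R^{1/r}\le e$. So (2) gives $\|L^\gamma z\|_p\le10e\mu Z$. Since $\|z\|_p\le Z$, Lemma 1 yields $\|Lz\|_p\lesssim\mu^{1/\gamma}Z$.

*Step 3: rounding.* Write $t^{\langle a\rangle}=\operatorname{sgn}(t)|t|^a$, and let $g=z^{\langle p/2\rangle}$. This vector has median zero, has the same sweep sets as $q$, and satisfies $g^TD_\gamma g=Z^p$.

Applying Cauchy–Schwarz to $g_u-g_v=\frac p2\int_{z_v}^{z_u}|t|^{p/2-1}dt$ gives the Stroock–Varopoulos inequality
$$(g_u-g_v)^2\le\frac{p^2}{4(p-1)}(z_u-z_v)\big(z_u^{\langle p-1\rangle}-z_v^{\langle p-1\rangle}\big).$$
The constant equals $pr/4\le r/2$. Summing over the edges,
$$g^TLg\le\frac r2\,(Lz)^Tz^{\langle p-1\rangle}.\tag{12}$$
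By Hölder's inequality and Step 2, $g^TLg\le\frac r2\|Lz\|_p\|z\|_p^{p-1}\lesssim r\mu^{1/\gamma}Z^p$. Lemma 2 now gives $\tau_\gamma(q)^2\lesssim\kappa^{\gamma-1}\mu^{1/\gamma}r$, and $r\lesssim\log(2\kappa|S|/\ell)$. $\square$

### A.6 Proof of Theorem 3

The operator $A=D^{-1}L$ is self-adjoint for the weights $d$. The vector $q=D^{-1}\tilde f$ satisfies $A^\gamma q=\mu(\delta_u/d_u-q)$ and $d^Tq=1$. Moreover, $\tilde f(S)=b_u$, where $b=\mu(A^\gamma+\mu)^{-1}\mathbf 1_S$.

For $t\ge0$ we have $(t^\gamma/(t^\gamma+\mu))^2\le\min\{1,t^\gamma/\mu\}\le t/\mu^{1/\gamma}$. Hence
$$\|\mathbf 1_S-b\|_{2,d}^2\le\mu^{-1/\gamma}cut_1(S)=vol_1(S)/32 .$$
So $\tilde f(S)\ge3/4$ with probability at least $1/2$. Assume this event.

Put $r=2+\log(vol_1(S)/d_u)$ and $p=r/(r-1)$. Let $z=q-c\mathbf 1$ have median zero for the weights $d$, and let $Z=\|z\|_{p,d}$. Step 1 of A.5, with $d$ in place of $m$ and $\ell=1$, gives $1\le4Z\,vol_1(S)^{1/r}$ and $\|q\|_{p,d}\le6Z$. Thus $\|\delta_u/d_u\|_{p,d}=d_u^{-1/r}\le4eZ$, and $\|A^\gamma z\|_{p,d}\le10e\mu Z$.

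For $g=z^{\langle p/2\rangle}$, inequality (12) and Lemma 1 give
$$g^TLg\le\tfrac r2\|Az\|_{p,d}\,Z^{p-1}\lesssim r\mu^{1/\gamma}\,g^TDg .$$
Conclude by Lemma 2, applied with exponent one. $\square$

### A.7 Proof of Theorem 4

We treat both graphs together. Let $\mathcal U$ be the space of vectors that are constant on each clique. On $\mathcal U^\perp$, the Laplacian is multiplication by a scalar $\rho$. It equals $1+2w$ for the necklace and $1+2w+\epsilon/2$ for the double necklace.

On $\mathcal U$ we have $L=L_0+L_1$. Here $L_0$ is the Laplacian of the hub–clique edges, so $\|L_0\|\le4K$. For the necklace, $L_1=0$. For the double necklace, $L_1=\frac\epsilon2(I-\Sigma)$, where $\Sigma$ swaps the two copies. These two operators commute and are positive semi-definite, so $L^\gamma\succeq L_0^\gamma$ on $\mathcal U$.

Since $\dim\mathcal U\le4n$ and $K^\gamma=B$, we get $vol_\gamma(\mathcal V)=\operatorname{tr}L^\gamma\asymp nB$. By symmetry, $m_v$ depends only on whether $v$ is a hub or a clique node. Hence $m_v\lesssim1$ on clique nodes. By (1), $m_v\gtrsim1$ on all nodes.

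*Step 1: sets of small ratio.* We show that every non-empty $T\subsetneq\mathcal V$ has $h_T^{(\gamma)}\gtrsim1/n$, unless the graph is the double necklace and

$(\ast)$ one copy has all its hubs and at least half of each clique in $T$, and the other copy has all its hubs and at least half of each clique in $T^c$.

For a clique $C$, put $t_C=|T\cap C|/B$ and $\eta_C=\min\{t_C,1-t_C\}$. Let $\bar x$ be the projection of $\mathbf 1_T$ on $\mathcal U$. Let $x$ be $\bar x$ rounded to $\{0,1\}$, with $1/2$ rounded down. Then
$$cut_\gamma(T)=\rho^\gamma B\sum_Ct_C(1-t_C)+\bar x^TL^\gamma\bar x\ \ge\ \frac B2\sum_C\eta_C+\bar x^TL_0^\gamma\bar x.\tag{13}$$
The vector $\xi=x-\bar x$ vanishes on hubs, so $\xi^TL_0\xi=2K\sum_C\eta_C^2$. Consequently $\xi^TL_0^\gamma\xi\le(4K)^{\gamma-1}\xi^TL_0\xi\lesssim B\sum_C\eta_C$. With (13), this gives
$$x^TL_0^\gamma x\le2\bar x^TL_0^\gamma\bar x+2\xi^TL_0^\gamma\xi\lesssim cut_\gamma(T).$$

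Let $J$ be the number of adjacent hub–clique pairs on which $x$ differs. Then $x^TL_0x=KJ$. At a hub belonging to $j$ such pairs, $L_0x$ has absolute value $Kj$, so $x^TL_0^2x\ge K^2J$. For $0\le t\le4K$ we have
$$t^2\le\tfrac12Kt+4K(2/K)^{\gamma-1}t^\gamma,$$
as one sees by separating $t\le K/2$ from $t>K/2$. Applied to $L_0$, this yields $x^TL_0^\gamma x\ge2^{-\gamma-2}BJ$. There are three cases.

- If $J\ge1$, then $cut_\gamma(T)\gtrsim B$, and so $h_T^{(\gamma)}\gtrsim1/n$.
- If $x=0$, then $T$ contains no hub, and (13) gives $cut_\gamma(T)\ge|T|/2\gtrsim vol_\gamma(T)$. If $x=\mathbf 1$, the same argument applies to $T^c$.
- Otherwise $x$ is the indicator of one copy in the double necklace, and $(\ast)$ holds.

*Step 2: two eigenvectors.* Let $\beta=\cos(\pi/n)$. The polynomial $(2w-t)(2K-t)-4wK\beta^2$ is positive at $0$ and negative at $\epsilon=2w(1-\beta^2)$. It therefore has a root $\nu\in(0,\epsilon)$, and there are $a,b>0$ with
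$$2w(a-\beta b)=\nu a,\qquad2K(b-\beta a)=\nu b .$$
In particular, $a>\beta b$ and $b>\beta a$.

Fix a node $u$, and let $s_v$ denote the position of $v$ on the circle. Define $\varphi_v=a\cos(2\pi(s_v-s_u)/n)$ on clique nodes, and likewise with $b$ on hubs. Then $L\varphi=\nu\varphi$ and $m^T\varphi=0$. Since $n$ is even, the cosine has modulus at most $\beta$ whenever exactly one of $u,v$ is a hub. After rescaling, we thus have
$$\varphi_u=1=\|\varphi\|_\infty .$$
Using $\varphi$ as a test vector gives $\lambda_\gamma\le\nu^\gamma\|\varphi\|_2^2/\|\varphi\|_{2,m}^2\lesssim\epsilon^\gamma$. Together with Step 1, this proves (i).

In the double necklace, $\chi=\mathbf 1_S-\mathbf 1_{S^c}$ satisfies $L\chi=\epsilon\chi$ and $m^T\chi=0$. Hence $cut_\gamma(S)=\epsilon^\gamma N/4$ and $cut_1(S)=\epsilon N/4$. As $N\asymp vol_1(\mathcal V)\asymp nB$, we obtain $h_S^{(\gamma)}\asymp\epsilon^\gamma$ and $h_S^{(1)}\asymp\epsilon$.

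*Step 3: no sweep set satisfies $(\ast)$.* By symmetry, assume that the labeled point $u$ lies in $S$. Let $T$ be a sweep set. Choose $c$ so that $z=q-c\mathbf 1$ is non-negative on $T$ and non-positive on $T^c$.

Suppose that $L\psi=t\psi$ with $t>0$, and that $m^T\psi=0$. Then also $\mathbf 1^T\psi=0$, and pairing $(L^\gamma+\mu D_\gamma)q=\mu\delta_u$ with $\psi$ gives
$$\sum_v\big(m_v+t^\gamma/\mu\big)z_v\psi_v=\psi_u.\tag{14}$$
Taking $\psi=\delta_v-\delta_{v'}$ within a clique $C$ shows that $z$ is constant on $C\setminus\{u\}$. It also shows that
$$z_u-z_v=(m_u+\rho^\gamma/\mu)^{-1}\qquad\text{if }u\in C\text{ and }v\in C\setminus\{u\}.\tag{15}$$

Assume $(\ast)$. Since $B\ge4$, any half of a clique contains a node other than $u$. So either $z_v\chi_v\ge0$ for all $v\ne u$, or $z_v\chi_v\le0$ for all $v\ne u$, according to whether $T$ contains the hubs of $S$ or those of $S^c$.

In the first case we also have $z_u\ge0$, by $(\ast)$ if $u$ is a hub and by (15) otherwise. Applying (14) to $\chi$ and to $\varphi$ gives
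$$1=\sum_v\Big(m_v+\frac{\epsilon^\gamma}\mu\Big)|z_v|>\sum_v\Big(m_v+\frac{\nu^\gamma}\mu\Big)|z_v|\ge\sum_v\Big(m_v+\frac{\nu^\gamma}\mu\Big)z_v\varphi_v=1,$$
a contradiction.

In the second case, (14) applied to $\chi$ gives $(m_u+\epsilon^\gamma/\mu)z_u\ge1$. If $u$ is a hub, this contradicts $u\in T^c$. Otherwise (15) gives $z_u\le(m_u+\rho^\gamma/\mu)^{-1}$, which is again a contradiction because $\rho>\epsilon$.

Both $S$ and $S^c$ satisfy $(\ast)$, so neither is a sweep set. Step 1 gives $\tau_\gamma(q)\gtrsim1/n$. $\square$

### A.8 Proof of Proposition 1

(i) All generalized degrees equal some $m_0$, so $f=(I+A^\gamma)^{-1}y$ with $A=(\mu m_0)^{-1/\gamma}L$. For $\gamma<2$, the Mittag-Leffler function satisfies $E_{\gamma,\gamma}(-s)=O(s^{-2})$ as $s\to\infty$ [15, Ch. 1]. The kernel $\theta(t)=t^{\gamma-1}E_{\gamma,\gamma}(-t^\gamma)$ is therefore integrable on $(0,\infty)$, and its Laplace transform is $1/(1+x^\gamma)$. Hence $f=\int_0^\infty\theta(t)e^{-tA}y\,dt$, and $\|f\|_1\le\|\theta\|_{L^1}\|y\|_1$.

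(ii) Write $L=k(I-P)$, and place the label at $0$. The spectral measure of $P$ at $\delta_0$ is the law of the mean $X$ of $k$ independent uniform signs. Therefore $f=\phi_k(P)\delta_0$, where
$$\phi_k(t)=\frac{\mu a_k}{(1-t)^\gamma+\mu a_k},\qquad a_k=\mathbb E(1-X)^\gamma\to1 .$$
The functions $\phi_k$ are bounded by one on $[-1,1]$. On a complex neighbourhood of $0$, they converge uniformly to $\phi(t)=\mu/((1-t)^\gamma+\mu)=\sum_jc_jt^j$.

Fix $j$, and let $Q_j$ be the set of nodes at distance $j$ from $0$. On $[-1,1]$, the function $\phi_k$ differs from its Taylor polynomial of degree $j$ by $O(|t|^{j+1})$, uniformly in $k$. Since $|Q_j|\le k^j$ and $\mathbb EX^{2j+2}=O(k^{-j-1})$, Cauchy–Schwarz shows that this remainder contributes $O(k^{-1/2})$ to $f(Q_j)$. Moreover, $(P^i\delta_0)(Q_j)$ vanishes for $i<j$ and tends to one for $i=j$. Hence $f(Q_j)\to c_j$, and $\liminf_k\|f\|_1\ge\sum_j|c_j|$.

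The function $\phi$ is meromorphic in the unit disc. By the assumption on $\mu$, the point $1-\mu^{1/\gamma}e^{i\pi/\gamma}$ lies in this disc, and it is a pole. So $\sum_j|c_j|=\infty$. $\square$
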